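\documentclass{amsart}

\usepackage{amssymb,amsmath,amsthm,tikz,a4wide}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}

\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Pset}{\mathcal{P}}
\newcommand{\Aset}{\mathcal{A}}
\newcommand{\Bset}{\mathcal{B}}
\DeclareMathOperator{\var}{var}

\begin{document}

\title{On the Discrepancy of Jittered Sampling: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Cut $[0,1]^d$ into $N=m^d$ congruent cubes and let $\Pset$ consist of one uniformly
random point from each of them, chosen independently. We give a short, elementary proof
of the theorem of Pausinger \& Steinerberger that, once $N$ is large enough in terms of $d$,
$$ \frac{1}{10}\frac{d}{N^{\frac12+\frac1{2d}}} \leq \EE D_N^*(\Pset)
\leq \frac{\sqrt{d}\,(\log N)^{\frac12}}{N^{\frac12+\frac1{2d}}}.$$
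The upper bound comes from rounding boxes to two regular grids, the lower bound from
$m$ independent binomial random variables. Combining our upper bound with a construction of
Doerr, we also show that for fixed $d \geq 2$ the ratio of $\EE D_N^*(\Pset)$ to the
right-hand side tends to $1/\sqrt{2}$ as $N \to \infty$.
\end{abstract}
\maketitle

\section{Introduction}

\subsection{Introduction.}
By a \emph{box} we mean a set $[0,\mathbf{x})=[0,x_1)\times\dots\times[0,x_d)$ with
corner $\mathbf{x}\in[0,1]^d$. The star discrepancy of a set $\Pset$ of $N$ points in
$[0,1)^d$ is
$$ D_N^*(\Pset)=\sup_{B \text{ a box}}\left|\frac{\#(\Pset\cap B)}{N}-|B|\right|;$$
closed boxes would give the same number. Throughout, $N=m^d$ and $\Pset$ is a
\emph{jittered sampling set}: we cut $[0,1)^d$ into $N$ half-open cubes of side $1/m$ and
draw one point uniformly from each cube, independently of the others. Only the cubes cut by
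the boundary of a box affect its discrepancy. Beck \cite{beck} used this to obtain an upper
bound of order $(\log N)^{1/2}N^{-1/2-1/(2d)}$, with an unspecified dependence on $d$.

\subsection{Main result.}
Pausinger \& Steinerberger made that dependence explicit and added a lower bound.
The purpose of this note is to give a simpler proof of their theorem, constants included.

\begin{thm}[Pausinger \& Steinerberger \cite{ps}]\label{main}
For every $d\geq1$ there is an $m_0(d)$ such that a jittered sampling set
$\Pset\subset[0,1]^d$ of $N=m^d$ points with $m\geq m_0(d)$ satisfies
$$ \frac{1}{10}\frac{d}{N^{\frac12+\frac1{2d}}} \leq \EE D_N^*(\Pset)
\leq \frac{\sqrt{d}\,(\log N)^{\frac12}}{N^{\frac12+\frac1{2d}}}.$$
\end{thm}

The proof rests on two observations.
\begin{enumerate}
\item Round the corner of a box to a grid that is only $\log m$ times finer than the grid of
cubes. This leaves just $N^{1+o(1)}$ boxes, and the rounding errors already have such small
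variance that the crudest count of them is good enough.
\item For the lower bound it suffices to move one face of the box. This produces $m$
independent binomial random variables, and one of them is likely to be large.
\end{enumerate}
We quote nothing beyond Jensen's inequality and the central limit theorem for a fair coin.

\subsection{Relationship with prior results.}
The upper bound in \cite{ps} splits a box into $2^d$ pieces. It treats $d$ of them with the
Dvoretzky-Kiefer-Wolfowitz inequality, in the sharp form due to Massart \cite{massart},
and with a Bernstein inequality derived from it. The lower order pieces are treated with a
tail bound of Heinrich, Novak, Wasilkowski \& Wo\'zniakowski \cite{hnww}. The lower bound adds
up the contributions of $d$ slices and uses convergence to the Kolmogorov distribution.
None of these ingredients is needed here.

The closest work is that of Doerr \cite{doerr}, who showed that $N\,\EE D_N^*(\Pset)$ has
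order $d\,m^{(d-1)/2}\sqrt{1+\log(m/d)}$ uniformly in $m\geq d\geq2$; we do not reprove this
uniform statement. His upper bound uses the dyadic chaining of Aistleitner \cite{aist} along a
growing number of $\delta$-covers. Its leading constant is about $61$ (a preprint of Xu \& Xian
\cite{xx} reports about $44$), so it does not imply the upper bound of Theorem \ref{main}.
Observation (1) can be read as chaining with a single link, in which two regular grids
replace the covers. The boxes in (2), which halve a layer of cubes, are taken from Doerr's lower
bound. He combines such layers in all $d$ directions and needs quantitative estimates of
binomial tails; we point out that Theorem \ref{main} requires neither step.

\subsection{The sharp constant.}
For $d\geq 2$ and $N\to\infty$, the argument in \cite{ps} gives the upper bound with the
leading constant $\sqrt{3/4+1/(4d)}$, and \cite[Lemma 3]{doerr} gives a lower bound of the same
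order with the constant $(2e)^{-1/2}$. Our argument gives $1/\sqrt2$. Doerr's construction,
with a different choice of its parameter, shows that this is the true value.

\begin{thm}[Sharp constant]\label{sharp}
Fix $d\geq2$. As $m\to\infty$, a jittered sampling set of $N=m^d$ points satisfies
$$ \EE D_N^*(\Pset)=\left(\frac{1}{\sqrt2}+o(1)\right)
\frac{\sqrt{d}\,(\log N)^{\frac12}}{N^{\frac12+\frac1{2d}}}.$$
\end{thm}

The precise asymptotic behavior was asked for in \cite[Section 1.5]{ps}, and we have not found
this limit in the literature.

\subsection{Organization of the paper.}
Section 2 contains two variance bounds and a standard lemma. The upper bound of Theorem
\ref{main} is proved in Section 3 and the lower bound in Section 4, at which point the proof is
complete. Section 5 collects remarks, among them an explicit value of $m_0(d)$, and Section 6
proves Theorem \ref{sharp}.

\section{Tools}

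\subsection{The variance.}
For a measurable set $A\subset[0,1)^d$ we write $\Delta(A)=\#(\Pset\cap A)-N|A|$, and we put
$$ n=m^{d-1} \qquad\mbox{and}\qquad D=N\,D_N^*(\Pset)=\sup_{B \text{ a box}}|\Delta(B)|.$$
Logarithms are natural. In this notation Theorem \ref{main} says that, for large $m$,
\begin{equation}\label{goal}
\frac{1}{10}\,d\sqrt{n}\leq \EE D\leq d\sqrt{n\log m}.
\end{equation}
The point in a cube $Q$ lies in $A$ with probability $p_Q=N|A\cap Q|$. Hence $\Delta(A)$ is a
sum of independent centered Bernoulli variables, one for each cube, with variances
$p_Q(1-p_Q)\leq\min\{p_Q,1/4\}$. The summand of $Q$ vanishes if $Q$ lies inside or outside
$A$. For a box $[0,\mathbf{x})$, each remaining cube has its interior cut by one of the $d$
hyperplanes $\{\mathbf{y}:y_i=x_i\}$, and each hyperplane cuts at most $n$ cubes. Therefore
\begin{equation}\label{var}
\var\Delta(A)\leq N|A| \quad\mbox{for every } A,
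\qquad\quad \var\Delta(B)\leq\frac{dn}{4}\quad\mbox{for every box } B.
\end{equation}
If $d=1$, then a box cuts at most one cube and $|\Delta([0,\frac1{2m}))|=1/2$. Thus
$1/2\leq D\leq1$, and \eqref{goal} holds for $m\geq3$. From now on $d\geq2$ is fixed,
$m \geq 2$, and all asymptotic notation refers to $m\to\infty$.

\subsection{The maximum over finitely many sets.}
The following form of Bernstein's inequality is standard (see \cite[Chapter 2]{blm});
we include its proof.

\begin{lem}\label{max}
Let $V>0$ and let $\Aset$ be a nonempty family of at most $K$ measurable sets, each
with $\var\Delta(A)\leq V$. Then, with $L=\log(2K)$,
$$ \EE\max_{A\in\Aset}|\Delta(A)|\leq\sqrt{2VL}+L.$$
\end{lem}

\begin{proof}
Let $0<t<1$. If $\EE Y=0$ and $|Y|\leq1$, the exponential series gives
$$ \EE e^{\pm tY}\leq 1+\frac{\EE Y^2}{2}\left(t^2+t^3+\cdots\right)
\leq\exp\left(\frac{t^2\,\EE Y^2}{2(1-t)}\right).$$
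We multiply these bounds over the independent summands of $\Delta(A)$. By Jensen's inequality,
$$ \exp\left(t\,\EE\max_{A\in\Aset}|\Delta(A)|\right)
\leq\sum_{A\in\Aset}\EE\left(e^{t\Delta(A)}+e^{-t\Delta(A)}\right)
\leq\exp\left(L+\frac{t^2V}{2(1-t)}\right).$$
For $t=1/(1+s)$ this bounds the expected maximum by $L+sL+V/(2s)$. Take $s=\sqrt{V/(2L)}$.
\end{proof}

\section{Proof of the main statement: upper bound}

\begin{proof}
For an integer $M\geq1$, let $\Bset_M$ be the family of the $M^d$ boxes with corner in
$\{1/M,2/M,\dots,1\}^d$. Rounding all coordinates of the corner of a box up (or all of them
down) to multiples of $1/M$ gives a member of $\Bset_M$ or the empty set, and changes the volume
by at most $d/M$.

We first round to the fine grid of mesh $1/N$. Every box $B$ lies between its two roundings,
$B^-\subset B\subset B^+$, so $\Delta(B^-)-d\leq\Delta(B)\leq\Delta(B^+)+d$. Hence
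$D\leq \max_{B\in\Bset_N}|\Delta(B)|+d$.

Next, we round each $B\in\Bset_N$ up to a box $\widehat B\in\Bset_M$; see Figure \ref{fig}.
Since $\Delta(B)=\Delta(\widehat B)-\Delta(\widehat B\setminus B)$,
$$ D\leq\max_{B\in\Bset_M}|\Delta(B)|+\max_{B\in\Bset_N}|\Delta(\widehat B\setminus B)|+d.$$
By \eqref{var}, the first maximum runs over $M^d$ sets with variance at most $dn/4$, and the
second over at most $N^d$ sets with variance at most $dN/M$. With $L_1=\log(2M^d)$ and
$L_2=\log(2N^d)\leq2d^2\log m$, Lemma \ref{max} gives
\begin{equation}\label{two}
\EE D\leq\sqrt{\frac{dnL_1}{2}}+\sqrt{\frac{2dNL_2}{M}}+(L_1+L_2+d).
\end{equation}
Choose $M=\lceil m\log m\rceil$. Then $L_1=(1+o(1))\,d\log m$ and $N/M\leq n/\log m$. The second
term in \eqref{two} is thus at most $2d^{3/2}\sqrt n$, and the third is $O(\log m)=o(\sqrt n)$
because $n\geq m$. Altogether,
\begin{equation}\label{upper}
\EE D\leq\left(\frac1{\sqrt2}+o(1)\right)d\sqrt{n\log m},
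\end{equation}
which implies the upper bound in \eqref{goal} for large $m$.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[scale=0.3]
\fill[gray!50] (11,0) -- (11,8) -- (0,8) -- (0,7.35) -- (10.35,7.35) -- (10.35,0) -- cycle;
\draw[step=1cm,gray!30,very thin] (0,0) grid (12,12);
\draw[step=3cm,gray] (0,0) grid (12,12);
\draw[thick] (11,0) -- (11,8) -- (0,8);
\draw[thick,dashed] (10.35,0) -- (10.35,7.35) -- (0,7.35);
\node at (4.5,4.5) {$B$};
\begin{scope}[xshift=18cm]
\fill[gray!50] (6,0) rectangle (7.5,12);
\draw[step=3cm,gray] (0,0) grid (12,12);
\draw[thick,dashed] (7.5,0) -- (7.5,12);
\node at (4.5,4.5) {$B_3$};
\end{scope}
\end{tikzpicture}
\caption{Left: the cubes, the grid of mesh $1/M$ and the set $\widehat B\setminus B$ (shaded).
Right: only the shaded half-cubes contribute to $\Delta(B_3)$.}\label{fig}
\end{figure}

\section{Proof of the main statement: lower bound}

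\begin{proof}
Consider the $m$ boxes
$$ B_j=\left[0,\frac{j-1/2}{m}\right)\times[0,1)^{d-1},\qquad 1\leq j\leq m.$$
The box $B_j$ halves the $n$ cubes of the $j$-th layer and cuts no other cube; see Figure
\ref{fig}. Hence $\Delta(B_1),\dots,\Delta(B_m)$ are independent, and each is distributed as
$\mathrm{Bin}(n,1/2)-n/2$. By the central limit theorem,
$q_m=\PP(\Delta(B_1)\geq d\sqrt n)$ converges to $\PP(\mathcal{N}(0,1)\geq2d)>0$. Therefore
$$ \EE D\geq d\sqrt n\;\PP\left(\max_{j}\Delta(B_j)\geq d\sqrt n\right)
=d\sqrt n\,\bigl(1-(1-q_m)^m\bigr)=(1-o(1))\,d\sqrt n.$$
This implies the lower bound in \eqref{goal} for large $m$ and completes the proof of
Theorem \ref{main}.
\end{proof}

\section{Remarks and Comments}

\subsection{Why two grids.}
Applying Lemma \ref{max} directly to $\Bset_N$ gives the main term
$\sqrt{dnL_2/2}$, which is too large by a factor of about $\sqrt d$: the largest variance gets
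multiplied by the logarithm of the size of the largest family. In \eqref{two} the large variance
is paired with the small family and the small variance with the large family.

\subsection{Using all directions.}
Section 4 is short because it lets $m$ be very large. To reach smaller $m$, or the sharp constant,
one should move all $d$ faces of the box. The next lemma is Doerr's construction
\cite[Lemma 5 and the proof of Lemma 3]{doerr}, which he uses with $k=\lfloor m/d\rfloor$ and
with $k=1$.

\begin{lem}[Doerr]\label{glue}
Let $1\leq k<m$ and $r=(m-k)^{d-1}$, and let $S_1,\dots,S_k$ be independent copies of
$\mathrm{Bin}(r,1/2)-r/2$. Then
$$ \EE D\geq d\;\EE\max\{0,S_1,\dots,S_k\}.$$
\end{lem}

\begin{proof}
Put $a=1-k/m$ and $R_i(t)=[0,a)^{i-1}\times[a,t)\times[0,a)^{d-i}$. Let $t_0=a$ and
$t_j=a+(j-1/2)/m$ for $1\leq j\leq k$. As in Section 4, the vector
$(\Delta(R_i(t_j)))_{j=0}^k$ is distributed as $(0,S_1,\dots,S_k)$. Let $x_i$ be the smallest
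$t_j$ that maximizes $\Delta(R_i(t_j))$. Since $\Delta([0,a)^d)=0$,
$$ D\geq\Delta([0,\mathbf{x}))=\sum_{i=1}^d\Delta(R_i(x_i))+\Delta([0,\mathbf{x})\cap C),$$
where $C$ is the set of points of $[0,1)^d$ with at least two coordinates in $[a,1)$. The set $C$
is a union of cubes, and $\mathbf{x}$ is determined by the random points in the other cubes.
Conditionally on those points, the last term has mean zero. Taking expectations gives the claim.
\end{proof}

\subsection{How large $N$ has to be.}
No value of $m_0(d)$ is given in \cite{ps}. We check that $m_0(d)=10^6d^2$ is admissible, with no
attempt at optimality; the case $d=1$ was settled in Section 2.

For the upper bound, let $m\geq10^6d^2$ and take $M=500\,dm$ in \eqref{two}. Then $2M\leq m^{3/2}$,
so $L_1\leq\frac32 d\log m$ and $L_1+L_2+d\leq3d^2\log m$. It follows that
$$ \frac{\EE D}{d\sqrt{n\log m}}\leq\sqrt{\frac34}+\sqrt{\frac{4}{500}}+3d\sqrt{\frac{\log m}{n}}
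\leq0.87+0.09+0.02<1.$$
For the last term we used $n=m\geq4\cdot10^6$ if $d=2$, and $(\log m)/n\leq1/m$ if $d\geq3$.

The lower bound holds as soon as $m\geq2d$. Take $k=1$ in Lemma \ref{glue}, so that
$r\geq n(1-(d-1)/m)\geq n/2$. Since $\EE S_1^2=r/4$ and $\EE S_1^4\leq3(r/4)^2$, H\"older's
inequality gives $\EE|S_1|\geq(\EE S_1^2)^{3/2}(\EE S_1^4)^{-1/2}\geq\sqrt{r/12}$.
As $S_1$ is symmetric,
$$ \EE D\geq\frac d2\,\EE|S_1|\geq d\sqrt{\frac{n}{96}}>\frac{1}{10}\,d\sqrt n.$$

\section{Proof of Theorem \ref{sharp}}

\begin{proof}
In view of \eqref{upper}, only a lower bound is missing. We use the de Moivre-Laplace theorem
for large deviations \cite[Chapter VII, Section 6]{feller}: if $S$ is distributed as
$\mathrm{Bin}(r,1/2)-r/2$, and $r,u\to\infty$ with $u^3/\sqrt r\to0$, then
$$ \PP\left(S>\frac{u\sqrt r}{2}\right)=(1+o(1))\,\frac{e^{-u^2/2}}{u\sqrt{2\pi}}.$$
Fix $0<\theta<1$ and let $u=\sqrt{2\theta\log m}$. In Lemma \ref{glue} take
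$k=\lceil m/\log m\rceil$, so that $r=(1-o(1))\,n$. Since $n\geq m$, we have $u^3/\sqrt r\to0$, and
therefore $q=\PP(S_1>u\sqrt r/2)=m^{-\theta+o(1)}$. In particular $kq\to\infty$, which yields
$$ \EE D\geq d\,\frac{u\sqrt r}{2}\,\bigl(1-(1-q)^k\bigr)
=\left(\sqrt{\frac\theta2}-o(1)\right)d\sqrt{n\log m}.$$
Letting $\theta$ tend to $1$ finishes the proof.
\end{proof}

\end{document}
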